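\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cover}{Cover}
\DeclareMathOperator{\Gam}{Gam}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Sb}{\mathcal{S}_{\mathrm{b}}}
\newcommand{\cW}{\mathcal{W}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem*{mainlemma}{Main Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
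\newtheorem{remark}[thm]{Remark}

\title{The Bayesian Price of Bounded Regret in Normal-Gamma Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large a set of environments of a $K$-armed normal-gamma bandit can have bounded regret, or regret below the Lai--Robbins bound, under a single policy. If the Bayesian regret is $T^{\gamma+o(1)}$, then the regret can be at most a fraction $c\le 1-\gamma$ of the Lai--Robbins bound on a set of codimension $2(1-c-\gamma)$, and on no set of smaller codimension. Bounded regret on a hypersurface costs Bayesian regret of order $\sqrt{T\log\log T}$, and this order is attained. For identically distributed arms, the largest possible prior probability of bounded regret is exactly $(1-1/K)^{K-1}$. The results show to what extent a horizon-free regret bound stated by Lindenberg and Lindahl can hold for any policy.
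\end{abstract}

\section{Introduction}
A learner in a Bayesian bandit problem repeatedly picks one of $K$ arms, whose reward distributions were drawn once from a known prior. Its performance can be reported at two levels. The \emph{conditional regret} is the expected loss against the best arm in the environment that was drawn, and the \emph{Bayesian regret} is the average of this loss over the prior. The classical logarithmic lower bound on the conditional regret assumes that the policy learns quickly in every environment. A Bayesian guarantee gives no such assurance. A policy may therefore do exceptionally well in some environments, provided that those which suffer for it have little prior mass.

\citet{LL23} study Thompson sampling (TS) for Gaussian arms with unknown means and precisions under a \emph{normal-gamma} prior, and state a bound at each level. Their Theorem~3.1 gives Bayesian regret $\Oh(\sqrt{KT\,W_0(T/K^{1-2\epsilon})})$, where $W_0$ is Lambert's function. For fixed $K$ this is of order $\sqrt{T\log T}$. They deduce it from an action regret lemma, which bounds the conditional regret in every environment by a quantity that does not depend on $T$. That lemma contradicts the lower bound of \citet{LR85}. (In their Lemmas~6.5--6.7, the value sampled for an arm in a round where the arm is selected is treated as an unconditioned posterior draw.) The contradiction only shows that the lemma fails somewhere, and a Bayesian analysis can tolerate exceptions. We therefore ask on how large a set of environments \emph{any} policy can have horizon-free regret, and what this costs in Bayesian regret.

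Our main contribution is an exact answer, which extends from bounded regret to any fraction $c$ of the Lai--Robbins bound. Suppose that a policy achieves this fraction on a set of environments whose optimal arms form a set of packing dimension $s$ in the mean-precision plane, and that its Bayesian regret has growth exponent $\gamma$. We prove that
\begin{equation}\label{eq:frontier}
c+\gamma\ \ge\ s/2,
\end{equation}
and we construct policies that attain every point of this frontier. For bounded regret we also find the exact order of the price, which contains an iterated logarithm, and the largest attainable prior probability. In particular, the two kinds of guarantee in \citet{LL23} can hold together on a set of codimension one, and on no set of smaller codimension.

\subsection{Related Work}
The bound of \citet{LR85} was extended to several parameters by \citet{BK96}. For normal arms with unknown variances it is attained by policies of \citet{HT14} and \citet{CHK18}. On the Bayesian side, \citet{Lai87} identified $\log^2T$ as the optimal order in one-parameter models, and \citet{AKKCS23} gave finite-time upper bounds of that order. \citet{SK24} proved that TS with the exact normal-gamma posterior has Bayesian regret $\sqrt T$ up to logarithms. These works do not consider beating the Lai--Robbins bound on part of the parameter space.

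Two earlier lower bounds are closest to ours. \citet{SAE11} showed that if the regret has exponent at most $\gamma$ in \emph{every} environment, then a fraction $1-\gamma$ of the Lai--Robbins bound is unavoidable. This is the pointwise counterpart of the edge $s=2$ of \eqref{eq:frontier}. \citet{LM14} proved a two-point inequality by which bounded regret in one environment forces linear regret in a confusing one. We determine how much prior mass such confusing environments must carry at each horizon. Bounded regret under structural knowledge was obtained by \citet{BPR13}, \citet{LM14} and \citet{GMS19}, among others. Their guarantees assume the structure, whereas our policies must also do well under a prior that may give it probability zero. \citet{Lat15} describes a different trade-off, between the worst-case regrets with respect to individual arms.

Several ideas come from statistics. Our sets are analogous to the points of superefficiency of an estimator, which form a null set \citep{LeCam53}, and our volume argument is modeled on those of \citet{Ris84} and \citet{BH98}. The iterated logarithm is obtained by adapting the lower bound of \citet{Far64} for sequential tests. Testing membership in slowly growing compact sets goes back to \citet{Cov73} and \citet{DP94}, and our separation condition is taken from the latter.

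\subsection{Organization}
Section~\ref{sec:problem} defines the model and Section~\ref{sec:main} states the results. Section~\ref{sec:policy} describes the policy behind all the upper bounds, and Section~\ref{sec:bounds} collects estimates for its components. The theorems are proved in Section~\ref{sec:analysis} and discussed in Section~\ref{sec:discussion}. Standard tools are listed in the appendix.

\section{Problem Formulation}\label{sec:problem}
\subsection{Normal-Gamma Bandits}
Fix $K\ge2$. Arm $k\in[K]$ pays independent $\mathcal N(\mu_k,\sigma_k^2)$ rewards, with precision $\tau_k=\sigma_k^{-2}$. Under the prior the arms are independent, and
\[
\tau_k\sim\Gam(\alpha^*,\beta^*),\qquad \mu_k\mid\tau_k\sim\mathcal N\big(0,(\lambda_k^*\tau_k)^{-1}\big).
\]
This is the model of \citet{LL23}. There $\mu_k$ is the inner product of a fixed context $a_k$ with a parameter vector private to arm $k$, and $1/\lambda_k^*=a_k^{\mathsf T}(\Lambda_k^*)^{-1}a_k$. They assume $\alpha^*>5/2$. We need only $\alpha^*>1/2$, which makes $\E\sigma_k$ and $\E|\mu_k|$ finite.

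It is convenient to describe an arm by two values of its distribution function,
\[
v\coloneqq\big(\Phi(-\mu/\sigma),\ \Phi((1-\mu)/\sigma)\big)\in V\coloneqq\{(x,y):0<x<y<1\}.
\]
The map $(\mu,\tau)\mapsto v$ is a diffeomorphism onto $V$, so it preserves Hausdorff and packing dimensions and the null sets of Hausdorff measures. We use the maximum norm on $\mathbb R^2$. The prior $\Pi_k$ of arm $k$ has a positive continuous density on $V$. We write $\Pi$ for the product of all the $\Pi_k$, and $\Pi_{-k}$ for the product without arm $k$.

An \emph{environment} is a point $\theta=(v_1,\dots,v_K)\in V^K$. Those with a unique optimal arm form an open set $\Theta$ with $\Pi(\Theta)=1$. A \emph{policy} $\pi$ may be randomized, and is not told the horizon. Let $n_k(T)$ count the plays of arm $k$ in the first $T$ rounds, and put $\mu^*\coloneqq\max_k\mu_k$ and $\Delta_k\coloneqq\mu^*-\mu_k$. The conditional regret, the Bayesian regret and its exponent are
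\[
\Regret(T,\theta)\coloneqq\sum_k\Delta_k\E_\theta n_k(T),\quad
\Regret(T)\coloneqq\E\Regret(T,\theta),\quad
\gamma(\pi)\coloneqq\limsup_{T\to\infty}\frac{\log\Regret(T)}{\log T}.
\]
Note that $0\le\gamma(\pi)\le1$. Constants written $C$, or hidden in $\Oh(\cdot)$, never depend on the horizon or on the stage $m$ of an algorithm. They may depend on $K$, the prior and any other object that has been fixed.

\subsection{Exceptional Environments}
The Lai--Robbins constant of this model, in the form given by \citet{BK96}, is
\[
L(\theta)\coloneqq\sum_{k:\Delta_k>0}\frac{\Delta_k}{I_k},\qquad I_k\coloneqq\frac12\log\Big(1+\frac{\Delta_k^2}{\sigma_k^2}\Big).
\]
Here $I_k$ is the divergence from $\mathcal N(\mu_k,\sigma_k^2)$ to $\mathcal N(\mu^*,\sigma_k^2+\Delta_k^2)$.

\begin{definition}
For a policy $\pi$ and $c\in[0,1]$, let
\begin{align*}
\cS_c(\pi)&\coloneqq\Big\{\theta\in\Theta:\limsup_{T\to\infty}\Regret(T,\theta)/\log T\le cL(\theta)\Big\},\\
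\Sb(\pi)&\coloneqq\Big\{\theta\in\Theta:\sup_T\Regret(T,\theta)<\infty\Big\}\subset\cS_0(\pi).
\end{align*}
\end{definition}

Let $\Cover(E,r)$ be the least number of closed balls of radius $r$ that cover a bounded set $E$. The upper box dimension of $E$ is $\limsup_{r\to0}\log\Cover(E,r)/\log(1/r)$. The \emph{packing dimension} $\dim_PE$ is the infimum of the $s\ge0$ such that $E$ is covered by countably many sets of upper box dimension at most $s$. It is at least the Hausdorff dimension \citep{Mat95}. We write $\mathcal H^s$ for Hausdorff measure.

\begin{definition}
For $S\subset\Theta$, let
\[
S_k^+\coloneqq\{v_k:\theta\in S,\ \Delta_k=0\},\qquad
S_k^-\coloneqq\{v_k:\theta\in S,\ \Delta_k>0\},\qquad
s(S)\coloneqq\max_k\dim_PS_k^+.
\]
We call $S$ \emph{separated} if, for each $k$, the sets $S_k^+$ and $S_k^-$ lie in disjoint $\sigma$-compact subsets of $V$.
\end{definition}

For bounded regret this is no restriction, since $\Sb(\pi)$ is always separated (Lemma~\ref{lem:disjoint}). Our basic example starts from a compact set $B\subset V$. Let $S(B)$ consist of the $\theta\in\Theta$ whose optimal arm lies in $B$ and whose other arms do not. This set is separated. It contains the product of $B$ with a nonempty open subset of $V^{K-1}$, obtained by giving the other arms sufficiently small means.

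\section{Main Result}\label{sec:main}
Our main result gives the price, in Bayesian regret, of beating the Lai--Robbins bound on a prescribed set.

\begin{thm}[Regret Frontier]\label{thm:main}
Let $c\in[0,1]$.
\begin{enumerate}[(i)]
\item Every policy satisfies $s(\cS_c(\pi))\le2(c+\gamma(\pi))$.
\item For every separated set $S\subset\Theta$,
\[
\inf\{\gamma(\pi):S\subset\cS_c(\pi)\}=\max\{s(S)/2-c,\ 0\}.
\]
\item Let $0\le\gamma\le1-c$. Over all policies with $\gamma(\pi)\le\gamma$, the maximum Hausdorff dimension and the maximum packing dimension of $\cS_c(\pi)$ both equal $2K-2(1-c-\gamma)$.
\end{enumerate}
For $c=0$, all three statements also hold with $\Sb$ in place of $\cS_0$.
\end{thm}

Take $\gamma=1/2$, the exponent in \citet{LL23}. Bounded regret is then confined to a set of dimension at most $2K-1$. Moreover $\cS_c(\pi)$ is null for every $c<1/2$, so $\limsup\Regret(T,\theta)/\log T\ge L(\theta)/2$ in almost every environment. For bounded regret we can go beyond the exponent.

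\begin{thm}[Exact Order]\label{thm:lil}
Let $0<s\le2$ and $\Psi_s(T)\coloneqq T^{s/2}(\log\log T)^{1-s/2}$.
\begin{enumerate}[(i)]
\item If $\mathcal H^s(\Sb(\pi)_k^+)>0$ for some $k$, then $\limsup_{T\to\infty}\Regret(T)/\Psi_s(T)>0$.
\item If $B\subset V$ is compact and $\Cover(B,r)=\Oh(r^{-s})$ as $r\to0$, then some policy has $S(B)\subset\Sb(\pi)$ and $\Regret(T)=\Oh(\Psi_s(T))$.
\item If $S$ is separated and every $S_k^+$ is countable, then some policy has $S\subset\Sb(\pi)$ and $\Regret(T)=\Oh(\log^2T)$. Such a set $S$ can be dense in $\Theta$.
\end{enumerate}
\end{thm}

For example, let $B$ be the curve $\{\mu=0,\ 1\le\tau\le2\}$. Bounded regret on $S(B)$ is possible with Bayesian regret $\Oh(\sqrt{T\log\log T})$, and impossible with $o(\sqrt{T\log\log T})$. The lower bound applies to any hypersurface of environments, because the product of an $\mathcal H^1$-null set with $V^{K-1}$ is $\mathcal H^{2K-1}$-null. Statement (iii) depends on the variance being unknown. With known variances, bounded regret in a single environment already costs $\sqrt{T\log\log T}$ (Remark~\ref{rem:known}).

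By (i) with $s=2$, a policy with Bayesian regret $o(T)$ has unbounded regret in almost every environment. A policy that gives up sublinear Bayesian regret can have bounded regret with positive probability, and we can find the largest such probability.

\begin{thm}[Prior Probability]\label{thm:mass}
If $\lambda_1^*=\dots=\lambda_K^*$, then
\[
\max_\pi\Pi(\Sb(\pi))=\max_\pi\Pi(\cS_0(\pi))=\Big(1-\frac1K\Big)^{K-1}.
\]
\end{thm}

Always playing one arm gives probability $1/K$. This is optimal for two arms, but the optimum exceeds $1/e$ for every $K$.

\subsection{Statement of the Main Lemma}
The lower bound in Theorem~\ref{thm:main} comes from the following lemma. Write $\Regret_k(T\mid u)$ for the integral of $\Regret(T,\theta)$ over $\Pi_{-k}$ when arm $k$ is fixed at $u\in V$.

\begin{mainlemma}[Neighborhood Regret]
Let $\theta\in\cS_c(\pi)$ have optimal arm $k$, and let $\epsilon>0$. Then for all sufficiently large $T$,
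\begin{equation}\label{eq:mainlemma}
\Regret_k(T\mid u)\ge T^{1-c-\epsilon}\quad\text{for all }u\in V\text{ with }\|u-v_k\|\le T^{-1/2}.
\end{equation}
\end{mainlemma}

The optimal arm is observed about $T$ times and the others only $\Oh(\log T)$ times. The affected environments therefore form a region of width $T^{-1/2}$ in two coordinates and of constant width in all others. This is why only $S_k^+$ enters the answer.

\section{An Index Policy with Extra Plays}\label{sec:policy}
The policy works in \emph{stages}. Each stage begins with one \emph{base play}, chosen by an index. The chosen arm then receives \emph{extra plays} for as long as it appears to lie in a target set and a budget permits. The two kinds of play use separate data.

Let $\hat\mu_{k,n}$ and $\hat\sigma^2_{k,n}$ be the sample mean and variance, with divisor $n$, of the first $n$ base rewards of arm $k$. Put $f(m)\coloneqq m\log^2(em)$ and
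\[
U_k(n,m)\coloneqq\hat\mu_{k,n}+\hat\sigma_{k,n}\sqrt{(n^2f(m))^{2/(n-1)}-1},
\]
with $U_k(n,m)=\infty$ for $n\le1$. This is a variant of the index of \citet{BK96} and \citet{CHK18}.

Let $\hat v_{k,n}$ be the average of $(\mathbf 1\{X\le0\},\mathbf 1\{X\le1\})$ over the first $n$ extra rewards $X$ of arm $k$. Its expectation is $v_k$. Put
\[
\ell(x)\coloneqq\log\log(x+e^e),\qquad w(n,m)\coloneqq2\sqrt{\ell(n+m)/n}.
\]
The distance to the empty set is taken to be infinite.

\begin{algorithm}[H]
\caption{Index Policy with Extra Plays}\label{alg:main}
\begin{algorithmic}
\Require $c\in[0,1]$ and compact sets $F_{k,1}\subset F_{k,2}\subset\dots\subset V$ for each $k\in[K]$
\State $b_k\gets0$ and $N_k\gets0$ for all $k$
\For{$m=1,2,\dots$}
\State Let $k$ be the smallest element of $\argmax_jU_j(b_j,m)$
\State Play arm $k$ and set $b_k\gets b_k+1$ \Comment{base play}
\While{$(N_k+1)^c\le b_k$ and $\big(N_k=0$ or $\dist(\hat v_{k,N_k},F_{k,m})\le w(N_k,m)\big)$}
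\State Play arm $k$ and set $N_k\gets N_k+1$ \Comment{extra play}
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

When $c=0$ the budget condition always holds, and a stage may last forever.

For the analysis we give each arm two independent infinite reward sequences, one for each kind of play. The base sequences alone determine the base plays of all stages, whether or not those stages are reached. Let $b_k(m)$ count the base plays of arm $k$ in the first $m$ \emph{stages}. Let $N_k(T)$ count its extra plays in the first $T$ \emph{rounds}, and let $M(T)\le T$ be the number of stages begun in those rounds. Then
\begin{equation}\label{eq:split}
n_k(T)=b_k(M(T))+N_k(T).
\end{equation}

\section{Distributions and Bounds}\label{sec:bounds}
We first bound the base plays. The argument is standard, but we need a pathwise form because $M(T)$ is random.

\begin{lemma}\label{lem:base}
Let $\theta\in\Theta$ and $\Delta_k>0$.
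\begin{enumerate}[(i)]
\item For each $\epsilon>0$ there is a random variable $Y\ge0$ with $\E_\theta Y<\infty$ such that $b_k(m)\le(1/I_k+\epsilon)\log m+Y$ for all $m\ge1$.
\item $\E_\theta b_k(m)\le C(1+\sigma_k^2/\Delta_k^2)\log(em)$ for an absolute constant $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let arm 1 be optimal. For $n\ge2$, the ratio $\hat\sigma_{1,n}^2/(\hat\sigma_{1,n}^2+(\hat\mu_{1,n}-\mu_1)^2)$ is distributed as $\chi^2_{n-1}/(\chi^2_{n-1}+\chi^2_1)$, with the two chi-squared variables independent. Replacing $\chi_1^2$ by the stochastically larger $\chi_2^2$ shows that the ratio is below $x$ with probability at most $x^{(n-1)/2}$. Hence
\[
\PP_\theta(U_1(n,m)<\mu_1)\le\frac1{n^2f(m)}.
\]
Let $Z$ count the $m$ for which $U_1(n,m)<\mu_1$ for some $n$. Then $\E_\theta Z\le\sum_m1/f(m)<\infty$.

Fix $0<\eta\le1/2$. Call $n\ge2$ \emph{bad} if $\hat\mu_{k,n}>\mu_k+\eta\Delta_k$ or $\hat\sigma_{k,n}>(1+\eta)\sigma_k$. By Chernoff's bound these events have probabilities at most $\exp(-n\eta^2\Delta_k^2/(2\sigma_k^2))$ and $\exp(-n\eta^2/2)$. So the number $Z_\eta$ of bad $n$ satisfies $\E_\theta Z_\eta\le2\eta^{-2}(1+\sigma_k^2/\Delta_k^2)$.

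Suppose that arm $k$ is chosen at a stage $m'\le m$ not counted by $Z$, after $n\ge2$ base plays, with $n$ not bad. Then $U_k(n,m)\ge U_k(n,m')\ge\mu_1$, which implies
\begin{equation}\label{eq:count}
(n-1)I_{k,\eta}\le2\log n+\log f(m),\qquad
I_{k,\eta}\coloneqq\frac12\log\Big(1+\frac{(1-\eta)^2\Delta_k^2}{(1+\eta)^2\sigma_k^2}\Big).
\end{equation}
Each $n$ occurs at most once. Thus $b_k(m)$ is at most $2+Z+Z_\eta$ plus the number of $n\in[2,m]$ that satisfy \eqref{eq:count}.

This last number is deterministic and at most $(1+o(1))\log m/I_{k,\eta}$ as $m\to\infty$. Taking $\eta$ small proves (i). It is also at most $5\log(em)/I_{k,\eta}$. Since $\log(1+y)\ge y/(1+y)$ gives $1/I_{k,1/2}\le2+18\sigma_k^2/\Delta_k^2$, taking $\eta=1/2$ proves (ii).
\end{proof}

We next integrate over the prior, both globally and near a target set.

\begin{lemma}\label{lem:prior}
We have $\E[\Delta_kb_k(T)]\le C\log^2(eT)$. Moreover, let $0\le s\le2$ and let $F\subset V$ be compact with $\Cover(F,r)=\Oh(r^{-s})$. Then there is a finite $\Gamma\ge0$ such that, for all $k$, $T\ge1$ and $r>0$,
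\begin{align*}
\E[\Delta_k\,\mathbf 1\{\dist(v_k,F)\le r\}]&\le\Gamma r^{2-s},\\
\E[\Delta_kb_k(T)\,\mathbf 1\{\dist(v_k,F)\le r\}]&\le\Gamma r^{2-s}\log^2(eT).
\end{align*}
We denote the least such constant by $\Gamma_s(F)$.
\end{lemma}
\begin{proof}
Put $y\coloneqq\Delta_k/\sigma_k$ and $h(y)\coloneqq\min\{Ty,1/y\}$, with $h(0)=0$. By Lemma~\ref{lem:base}(ii) and $b_k(T)\le T$,
\[
\Delta_k\E_\theta b_k(T)\le C\log(eT)\big(\Delta_k+\sigma_kh(y)\big).
\]
If the law of $y$ has density at most $a$ on $(0,\infty)$, then $\E h(y)\le1+a\int_0^1h\le1+a\log(eT)$. We use this twice, noting that $\Delta_k$ is the positive part of $\max_{j\ne k}\mu_j-\mu_k$.

Given $\sigma_k$ and the other arms, $\mu_k/\sigma_k$ is $\mathcal N(0,1/\lambda_k^*)$, so we may take $a=\sqrt{\lambda_k^*}$. As $\E\sigma_k$ and $\E\Delta_k$ are finite, the first claim follows.

Given $v_k$, we may take $a=C\sigma_k$, since $\max_{j\ne k}\mu_j$ is a maximum of Student variables and has a bounded density. Therefore $\E[\Delta_k\mid v_k]$ and $\E[\Delta_kb_k(T)\mid v_k]/\log^2(eT)$ are bounded on compact subsets of $V$, uniformly in $T$. For some $r_0>0$ and all $r\le r_0$, the $r$-neighborhood of $F$ lies in a fixed compact subset of $V$ and has area $\Oh(r^{2-s})$. This proves the two displayed bounds for $r\le r_0$. For $r>r_0$ they follow by dropping the indicator and enlarging $\Gamma$.
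\end{proof}

Finally, the estimates used for the extra plays eventually stay within their widths.

\begin{lemma}\label{lem:H}
Let $H_k$ be the least $m\ge1$ such that $\|\hat v_{k,n}-v_k\|\le w(n,m)$ for all $n\ge1$. Then $\PP_\theta(H_k>m)\le C/\log^3(em)$. In particular $\E_\theta\log H_k<\infty$.
\end{lemma}
\begin{proof}
For $2^j\le n<2^{j+1}$ we have $n\,w(n,m)\ge2\sqrt{2^j\ell(2^j+m)}$. By Hoeffding's maximal inequality in each coordinate, a violation in this range has probability at most
\[
4\exp(-4\ell(2^j+m))=4/\log^4(2^j+m+e^e).
\]
The sum over $j\ge0$ is $\Oh(1/\log^3(em))$. The last claim follows by integrating $\PP_\theta(H_k>e^x)$ over $x>0$.
\end{proof}

\section{Regret Analysis}\label{sec:analysis}
We first bound the conditional regret (Lemma~\ref{lem:conditional}) and the Bayesian regret (Lemma~\ref{lem:bayes}) of Algorithm~\ref{alg:main}. We then turn to arbitrary policies, prove the Main Lemma, and prove the three theorems in order.

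\subsection{Regret in Target Environments}
\begin{definition}
An environment $\theta\in\Theta$ with optimal arm $k$ is a \emph{target} of Algorithm~\ref{alg:main} if $v_k\in\bigcup_mF_{k,m}$ and $\inf_m\ell(m)\dist(v_j,F_{j,m})>0$ for all $j\ne k$.
\end{definition}

In a target environment, the extra plays of the optimal arm slow the index policy down to about $T^c$ stages.

\begin{lemma}\label{lem:stages}
If $\theta$ is a target, then $\E_\theta\log M(T)\le c\log T+C$ for all $T\ge1$.
\end{lemma}
\begin{proof}
Let arm 1 be optimal, with $v_1\in F_{1,m_0}$. Take an integer $m\ge\max\{m_0,T^c\}$, and suppose that $H_1\le m$, $b_1(2m)>m$ and $M(T)>2m$.

Let $m'$ be the last stage up to $2m$ at which arm 1 is chosen. Then $m'\ge b_1(m')>m$, and this stage ends before round $T$. When it ends, $N_1+1\le T$, so $(N_1+1)^c\le m<b_1(m')$ and the budget condition holds. The other condition holds too, since $m'\ge H_1$ and $v_1\in F_{1,m'}$. The loop could therefore not have ended, a contradiction.

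By Lemma~\ref{lem:H}, Lemma~\ref{lem:base}(ii) and Markov's inequality, it follows that
\[
\PP_\theta(M(T)>2m)\le\PP_\theta(H_1>m)+\PP_\theta\Big(\sum_{j\ge2}b_j(2m)\ge m\Big)\le\frac C{\log^3(em)}.
\]
Now write $\E_\theta\log M(T)=\int_0^\infty\PP_\theta(M(T)>e^x)\,dx$. The range $e^x<2\lceil\max\{m_0,T^c\}\rceil$ contributes at most $c\log T+C$. On the remaining range, the last display with $m=\lfloor e^x/2\rfloor$ bounds the integral by a constant.
\end{proof}

\begin{lemma}\label{lem:conditional}
Every target of Algorithm~\ref{alg:main} lies in $\cS_c(\pi)$. If $c=0$, it lies in $\Sb(\pi)$.
\end{lemma}
\begin{proof}
Fix a suboptimal arm $j$, and $a>0$ with $\dist(v_j,F_{j,m})\ge a/\ell(m)$ for all $m$. Put $m^*\coloneqq\max\{M(T),H_j\}$ and $n\coloneqq N_j(T)-1$. If $n\ge1$, then the distance test was passed with $n$ samples at some stage up to $m^*$. Both $F_{j,m}$ and $w(n,m)$ increase with $m$, so
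\[
a/\ell(m^*)\le\|v_j-\hat v_{j,n}\|+\dist(\hat v_{j,n},F_{j,m^*})\le2w(n,m^*).
\]
Thus $n\le16a^{-2}\ell(m^*)^2\ell(n+m^*)$. The function $\ell$ is concave and at least 1 on $[0,\infty)$, and $\ell(n)\le2\sqrt n$. Hence $\ell(n+m^*)\le\ell(n)+\ell(m^*)\le3\sqrt n\,\ell(m^*)$, and $n\le C\ell(m^*)^6$. In all cases, for any $\epsilon>0$,
\[
N_j(T)\le\epsilon\log m^*+C_\epsilon\le\epsilon\log M(T)+\epsilon\log H_j+C_\epsilon.
\]
Combining this with \eqref{eq:split} and Lemmas~\ref{lem:base}(i), \ref{lem:H} and~\ref{lem:stages} gives
\[
\E_\theta n_j(T)\le c\,(1/I_j+2\epsilon)\log T+C'_\epsilon.
\]
Multiplying by $\Delta_j$ and summing over $j$ proves both claims, as $\epsilon$ is arbitrary.
\end{proof}

\subsection{Regret under the Prior}
\begin{lemma}\label{lem:bayes}
Let $0\le s\le2$, and suppose that every $F_{k,m}$ satisfies $\Cover(F_{k,m},r)=\Oh(r^{-s})$, with a constant that may depend on $m$. Put $\kappa_T\coloneqq1$ if $c=0$ and $\kappa_T\coloneqq\log^2(eT)$ otherwise. Then Algorithm~\ref{alg:main} satisfies
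\[
\Regret(T)\le C\log^2(eT)+C\,\kappa_T\,\ell(2T)^{1-s/2}\,\max_k\Gamma_s(F_{k,T})\sum_{1\le j\le\log_2T}2^{j(s/2-c)}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:split}, $M(T)\le T$ and Lemma~\ref{lem:prior}, the base plays contribute at most $C\log^2(eT)$. For the extra plays of arm $k$, put $\rho\coloneqq\dist(v_k,F_{k,T})$ and
\[
\bar N\coloneqq1+\#\{1\le n<T:\dist(\hat v_{k,n},F_{k,T})\le w(n,T)\}.
\]
Then $N_k(T)\le\bar N\le T$. Each $n$ counted here satisfies $w(n,T)\ge\rho/2$ or $\|\hat v_{k,n}-v_k\|\ge\rho/2$. The first alternative forces $n\le16\ell(2T)/\rho^2$. The second has probability at most $4e^{-n\rho^2/2}$, and these probabilities sum to at most $8/\rho^2$. Hence
\[
\E_\theta\bar N\le x\coloneqq\min\{T,\ 1+24\ell(2T)/\rho^2\},
\]
where $x=T$ if $\rho=0$.

For $c=0$ we use $\E_\theta N_k(T)\le x$. For $c>0$ the budget gives $N_k(T)^c\le b_k(T)$, and so $N_k(T)\le\bar N^{1-c}b_k(T)$. Given $\theta$ the two factors are independent, because they depend on different reward sequences. Jensen's inequality then gives $\E_\theta N_k(T)\le x^{1-c}\E_\theta b_k(T)$.

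If $x\ge2^j$ with $j\ge1$, then $\rho^2\le48\ell(2T)2^{-j}$. Therefore
\[
x^{1-c}\le2+2\sum_{1\le j\le\log_2T}2^{j(1-c)}\,\mathbf 1\{\rho^2\le48\ell(2T)2^{-j}\}.
\]
Multiply by $\Delta_k$ if $c=0$, and by $\Delta_k\E_\theta b_k(T)$ if $c>0$. Applying Lemma~\ref{lem:prior} to each term and summing over $k$ gives the result.
\end{proof}

\subsection{Proof of the Main Lemma}
\begin{proof}
Let arm 1 be optimal in $\theta$. Since $\theta\in\cS_c(\pi)$, there is $C_0$ with $\sum_{j\ge2}\E_\theta n_j(T)\le C_0\log T$ for $T\ge2$. Choose $\eta>0$ with $(C_0+2)\eta<\epsilon$.

Recall that $I_j$ is the divergence from arm $j$ to an arm of mean $\mu^*$. By continuity there are $\delta>0$ and, for each $j\ge2$, a nonempty open set $\cW_j$ of tuples $(u_2,\dots,u_K)$ such that $u_j$ has mean at least $\mu^*+2\delta$ and
\[
\KL(v_j,u_j)\le I_j+\eta,\qquad\KL(v_i,u_i)\le\eta\quad(i\ne1,j).
\]
For large $T$ we have $\Regret(T,\theta)\le(c+\eta)L(\theta)\log T$. Comparing the two sums term by term, some $j=j(T)\ge2$ satisfies $I_j\E_\theta n_j(T)\le(c+\eta)\log T$.

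Let $\theta'=(u,u_2,\dots,u_K)$, where $\|u-v_1\|\le T^{-1/2}$ and $(u_2,\dots,u_K)\in\cW_j$. By \eqref{eq:local} and \eqref{eq:chain},
\[
\KL(\PP_\theta^T,\PP_{\theta'}^T)\le C+(c+\eta+C_0\eta)\log T.
\]
The event $\{n_1(T)\ge T/2\}$ has $\PP_\theta$-probability at least $1-2C_0(\log T)/T$. By \eqref{eq:event}, its $\PP_{\theta'}$-probability is at least $T^{-c-(C_0+2)\eta}$ for large $T$, uniformly in $\theta'$. For large $T$, arm 1 also has gap at least $\delta$ in $\theta'$. Integrating over $\cW_j$ yields
\[
\Regret_1(T\mid u)\ge\frac\delta2\,T^{1-c-(C_0+2)\eta}\min_{j\ge2}\Pi_{-1}(\cW_j),
\]
which eventually exceeds $T^{1-c-\epsilon}$.
\end{proof}

\subsection{Proof of the Main Result}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Fix $k$ and $\epsilon>0$, and let $V_1\subset V_2\subset\cdots$ be compact sets with union $V$. Let $E_i$ be the set of points $v_k\in V_i$ for which \eqref{eq:mainlemma} holds for all $T\ge i$. By the Main Lemma, the $E_i$ cover $\cS_c(\pi)_k^+$.

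Fix $i$ and put $r=T^{-1/2}$. A maximal subset of $E_i$ with pairwise distances above $2r$ has at least $\Cover(E_i,2r)$ points. The balls of radius $r$ about them are disjoint and have area $4/T$. For large $T$ they lie in a fixed compact subset of $V$, on which the density of $\Pi_k$ is bounded below. Thus
\[
T^{\gamma(\pi)+\epsilon}\ge\Regret(T)\ge C_i^{-1}\Cover(E_i,2T^{-1/2})\,T^{-c-\epsilon}
\]
for all large $T$. So $E_i$ has upper box dimension at most $2(c+\gamma(\pi)+2\epsilon)$, and letting $\epsilon\to0$ proves (i).

(ii) The lower bound follows from (i). For the upper bound choose $s\in(s(S),2]$, or $s=2$ if $s(S)=2$. For each $k$, cover $S_k^+$ by an increasing sequence of sets $E_{k,i}$, each with $\Cover(E_{k,i},r)=\Oh(r^{-s})$. By separation there are increasing sequences of compact sets $P_{k,i},G_{k,i}\subset V$ whose unions are disjoint and contain $S_k^+$ and $S_k^-$ respectively. Put $B_{k,i}\coloneqq P_{k,i}\cap\overline{E_{k,i}}$ and $B_{k,0}=G_{k,0}\coloneqq\emptyset$. The $B_{k,i}$ are compact, increase with $i$, cover $S_k^+$, and have $\Gamma_s(B_{k,i})<\infty$.

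Let $i(m)$ be the largest $i\le m$ such that, for all $k$,
\[
\Gamma_s(B_{k,i})\le\ell(m)\qquad\text{and}\qquad\dist(B_{k,i},G_{k,i})\ge1/\ell(m).
\]
Then $i(m)$ is nondecreasing and tends to infinity. Run Algorithm~\ref{alg:main} with $F_{k,m}\coloneqq B_{k,i(m)}$.

If $v\in S_j^-$, then $\ell(m)\dist(v,F_{j,m})$ is positive for every $m$, and is at least 1 once $v\in G_{j,i(m)}$. So every $\theta\in S$ is a target. Lemma~\ref{lem:conditional} gives $S\subset\cS_c(\pi)$, and $S\subset\Sb(\pi)$ if $c=0$. Lemma~\ref{lem:bayes} gives $\gamma(\pi)\le\max\{s/2-c,0\}$. Since $s$ can be taken arbitrarily close to $s(S)$, this proves (ii).

(iii) Every $\theta\in\cS_c(\pi)$ has $v_k\in\cS_c(\pi)_k^+$ for some $k$. Taking a product with $V^{K-1}$ multiplies covering numbers by $\Oh(r^{-(2K-2)})$. So (i) gives $\dim_P\cS_c(\pi)\le2K-2+2(c+\gamma)$.

Conversely, put $s=2(c+\gamma)$. Choose a compact $B\subset V$ with $\Cover(B,r)=\Oh(r^{-s})$ that carries a probability measure giving mass $\Oh(r^s)$ to balls of radius $r$. A point, a self-similar Cantor set or a square will do. Run Algorithm~\ref{alg:main} with every $F_{k,m}$ equal to $B$. Then $\gamma(\pi)\le\gamma$ by Lemma~\ref{lem:bayes}, and every $\theta\in S(B)$ is a target. The set $S(B)$ contains the product of $B$ with a cube of dimension $2K-2$. By the mass distribution principle, applied to the product measure, its Hausdorff dimension is at least $2K-2+s$.
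\end{proof}

\subsection{Proof of the Exact Order}
\begin{proof}[Proof of Theorem~\ref{thm:lil}]
For (ii), run Algorithm~\ref{alg:main} with $c=0$ and $F_{k,m}=B$, and apply Lemmas~\ref{lem:conditional} and~\ref{lem:bayes}.

For (iii), use the construction in the proof of Theorem~\ref{thm:main}(ii) with $c=s=0$ and finite sets $E_{k,i}$. Lemma~\ref{lem:bayes} gives $\Regret(T)=\Oh(\log^2T+\ell(2T)^2\log T)=\Oh(\log^2T)$. For a dense example, take two disjoint countable dense subsets of $V$, and require the optimal arm to lie in the first and all other arms in the second.

We prove (i) in three steps, assuming $k=1$ and writing $S=\Sb(\pi)$.

\emph{Step 1: arms on which the policy can stay forever.}
Choose a compact $V_0\subset V$ with $\mathcal H^s(S_1^+\cap V_0)>0$, and a compact neighborhood $V'\subset V$ of $V_0$. Let $\cW\subset V^{K-1}$ be a nonempty open set on which the mean of arm 2 exceeds every mean in $V'$ by at least 1. Let $\QQ_u$ be the law of the history when arm 1 is $u$ and the other arms are drawn from $\Pi_{-1}(\cdot\mid\cW)$. By \eqref{eq:local}, \eqref{eq:chain} and convexity of the divergence,
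\begin{equation}\label{eq:mixture}
\KL(\QQ_u^T,\QQ_v^T)\le C_1T\|u-v\|^2\qquad(u,v\in V').
\end{equation}

Let $J_t$ be the first round after $t$ in which an arm other than 1 is played. Let $v\in S_1^+$, and let $\theta\in S$ have optimal first arm $v$. Bounded regret implies that the other arms are almost surely played finitely often, so $\PP_\theta(J_t=\infty)>0$ for some $t$. This event is determined by the randomization of the policy, the reward sequence of arm 1, and the first $t$ rewards of each other arm. Changing the other arms replaces the joint law of these variables by an equivalent one. Hence $\QQ_v(J_t=\infty)>0$.

By \eqref{eq:mixture} and Pinsker's inequality, $\QQ_v(J_t>T)$ is continuous in $v\in V'$. Its decreasing limit $\QQ_v(J_t=\infty)$ is therefore upper semicontinuous. By countable subadditivity there are $t$ and $p\in(0,1]$ for which the compact set
\[
E\coloneqq\{v\in V_0:\QQ_v(J_t=\infty)\ge p\}
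\]
has $\mathcal H^s(E)>0$. Write $J=J_t$. Frostman's lemma provides a probability measure $\nu$ on $E$ that gives mass at most $Cr^s$ to every ball of radius $r$. Put $\QQ\coloneqq\int\QQ_v\,\nu(dv)$, so that $\QQ(J=\infty)\ge p$.

\emph{Step 2: nearby arms are not always abandoned in time.}
Choose $\delta>0$ with $C_1\delta^2\le p^2/4$. For large $j$ put
\[
a_j\coloneqq2^{j^2},\qquad T_j\coloneqq a_j\lceil\log j\rceil,\qquad r_j\coloneqq\delta/\sqrt{a_j}.
\]
The intervals $(a_j,T_j]$ are disjoint. Draw $v$ from $\nu$, and then $u$ uniformly from the ball of radius $r_j$ about $v$. Let $\nu_j$ be the law of $u$, and put $\QQ_{(j)}\coloneqq\int\QQ_u\,\nu_j(du)$. For large $j$, the measure $\nu_j$ is supported in $V'$. By \eqref{eq:mixture} and convexity,
\begin{equation}\label{eq:window}
\KL(\QQ_{(j)}^T,\QQ^T)\le\frac{p^2T}{4a_j}.
\end{equation}
At $T=a_j$, Pinsker's inequality gives $\QQ_{(j)}(J>a_j)\ge p/2$.

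We claim that $\QQ_{(j)}(J>T_j)\ge p/4$ for infinitely many $j$. Otherwise $\QQ_{(j)}(a_j<J\le T_j)\ge p/4$ for all large $j$. Then \eqref{eq:event} and \eqref{eq:window}, at $T=T_j$, give
\[
\QQ(a_j<J\le T_j)\ge\exp\Big(-p\lceil\log j\rceil-\frac4p\log2\Big)\ge\frac{2^{-4/p}}{ej}.
\]
These events are disjoint, but their probabilities have an infinite sum. This proves the claim.

\emph{Step 3: comparison with the prior.}
The density of $\nu_j$ is at most $Cr_j^s/(4r_j^2)$, while that of $\Pi_1$ is bounded below on $V'$. So, as measures,
\[
\Pi\ \ge\ C^{-1}r_j^{2-s}\ \nu_j\otimes\Pi_{-1}(\cdot\mid\cW).
\]
On $V'\times\cW$ arm 1 has gap at least 1, and on $\{J>T_j\}$ it is played at least $T_j-t$ times. For infinitely many $j$ we therefore have $\Regret(T_j)\ge C^{-1}r_j^{2-s}(T_j-t)\,p/4$. Finally $r_j^2=\delta^2\lceil\log j\rceil/T_j$ and $\log\log T_j\sim2\log j$, so this bound is of order $\Psi_s(T_j)$.
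\end{proof}

\begin{remark}\label{rem:known}
Suppose instead that the variances are known and the means have independent nondegenerate normal priors. If a policy has bounded regret in one environment with a unique optimal arm, the same three steps apply with $V=\mathbb R$ and $\nu$ the point mass at the optimal mean. The density of $\nu_j$ is now $1/(2r_j)$, so Step~3 gives $\Regret(T_j)\ge C^{-1}r_jT_j$ infinitely often. Hence $\limsup\Regret(T)/\sqrt{T\log\log T}>0$.
\end{remark}

\subsection{Proof of the Bound on Prior Probability}
We begin with a consequence of the usual two-point argument \citep{LR85,LM14}.

\begin{lemma}\label{lem:disjoint}
For every policy and every $k$, the sets $\cS_0(\pi)_k^+$ and $\cS_0(\pi)_k^-$ are disjoint. Moreover $\Sb(\pi)$ is separated.
\end{lemma}
\begin{proof}
Suppose that $\theta,\theta'\in\cS_0(\pi)$ agree in arm $k$, which is optimal in $\theta$ but not in $\theta'$. Then $\KL(\PP_\theta^T,\PP_{\theta'}^T)=o(\log T)$ by \eqref{eq:chain}, and $\PP_\theta(n_k(T)\ge T/2)\to1$. So \eqref{eq:event} gives $\Regret(T,\theta')\ge T^{1-o(1)}$, a contradiction.

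Since $\Regret(T,\cdot)$ is continuous, $\Sb(\pi)$ is a countable union of relatively closed subsets of $\Theta$, and is thus $\sigma$-compact. So are its intersections with the open subsets of $\Theta$ on which arm $k$ is or is not optimal, and so are their projections $\Sb(\pi)_k^\pm$. These are disjoint by the first claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mass}]
Consider a game in which each arm sees only its own parameter and decides whether to \emph{claim}. The game is won if the optimal arm claims and no other arm does. Let arm $k$ claim when $v_k\in\cS_0(\pi)_k^+$. This set is a projection of a Borel set, hence Lebesgue measurable. By Lemma~\ref{lem:disjoint} the game is won on $\cS_0(\pi)$, so it suffices to bound the probability of winning.

Let $x_k$ be the common prior distribution function of the means, evaluated at $\mu_k$. The $x_k$ are independent and uniform on $[0,1]$. Fix the rules of all arms but $k$, and condition on $v_k$. Claiming wins if no other arm claims and all other $x_j$ are below $x_k$. The probability of this is a nondecreasing function of $x_k$. Not claiming wins if the best other arm is the only claimant and lies above $x_k$. The probability of this is a nonincreasing function of $x_k$. Hence a rule that claims exactly when $x_k>t_k$, for some $t_k\in[0,1]$, is a best response. Replacing the rules one at a time, we may assume that all have this form. The probability of winning is then
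\[
\Omega(t_1,\dots,t_K)\coloneqq\sum_k\int_{t_k}^1\prod_{j\ne k}\min\{x,t_j\}\,dx.
\]

We show that replacing two thresholds by their average does not decrease $\Omega$. By symmetry take $t_1=a<b=t_2$, and put $z=(a+b)/2$. We can write
\[
\Omega=\int_0^1g_1(x)\phi_{a,b}(x)\,dx+\int_0^1g_2(x)\min\{x,a\}\min\{x,b\}\,dx,
\]
where $g_1(x)=\prod_{j\ge3}\min\{x,t_j\}$ is nondecreasing, $g_2\ge0$ does not depend on $a$ or $b$, and
\[
\phi_{a,b}(x)\coloneqq x\,\mathbf 1\{a<x\le b\}+(a+b)\,\mathbf 1\{x>b\}.
\]
The difference $\phi_{z,z}-\phi_{a,b}$ equals $-x$ on $(a,z]$ and $2z-x$ on $(z,b]$, and vanishes elsewhere. The first integral therefore changes by
\[
\int_0^{z-a}(z-y)\big(g_1(z+y)-g_1(z-y)\big)\,dy\ge0.
\]
The second does not decrease either, since $\min\{x,a\}\min\{x,b\}\le\min\{x,z\}^2$ by the AM--GM inequality and concavity of $t\mapsto\min\{x,t\}$.

Among the maximizers of the continuous function $\Omega$ on $[0,1]^K$, choose one that minimizes $\sum_kt_k^2$. By the averaging property its thresholds have a common value $t$. Thus
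\[
\Pi(\Sb(\pi))\le\Pi(\cS_0(\pi))\le\max_{0\le t\le1}K(1-t)t^{K-1}=(1-1/K)^{K-1}.
\]

Conversely, let $S$ be the set of environments in which exactly one $x_k$ exceeds $1-1/K$. It is separated, and $\Pi(S)=(1-1/K)^{K-1}$. By Theorem~\ref{thm:main}(ii), some policy has bounded regret on $S$.
\end{proof}

\section{Discussion}\label{sec:discussion}
We have found how far a horizon-free regret bound can hold in the normal-gamma bandit. For identically distributed arms, every policy violates it with prior probability at least $1-(1-1/K)^{K-1}\ge1/2$. A policy with sublinear Bayesian regret violates it almost surely. At the Bayesian rate stated by \citet{LL23} it can hold on a hypersurface, but on no set of larger dimension. None of this contradicts the rate in their Theorem~3.1. It does show that no policy can have both that rate and bounded regret on a set of positive prior probability.

Our rates are for fixed $K$, and we have not tracked the dependence of the constants on $K$ or on the environment. The proofs of Theorem~\ref{thm:main}(i) and of the upper bound in Theorem~\ref{thm:mass} compare environments at one horizon at a time, so they also apply to policies that know the horizon. Theorem~\ref{thm:lil}(i) uses one policy across many horizons, and gives its lower bound along a subsequence. We leave open the exact order for a known horizon, and the logarithmic factors on the frontier when $c>0$.

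\appendix
\section{Additional Facts and Inequalities}
\paragraph{Divergences.}
The Kullback--Leibler divergence from an arm $u$ to an arm $v$ is
\[
\KL(u,v)=\log\frac{\sigma_v}{\sigma_u}+\frac{\sigma_u^2+(\mu_u-\mu_v)^2}{2\sigma_v^2}-\frac12.
\]
It is smooth and nonnegative on $V\times V$ and vanishes on the diagonal. So for $u,v$ in any fixed compact subset of $V$,
\begin{equation}\label{eq:local}
\KL(u,v)\le C\|u-v\|^2.
\end{equation}
A superscript $T$ denotes the law of the first $T$ actions and rewards. For any policy \citep[Lemma~15.1]{LS20},
\begin{equation}\label{eq:chain}
\KL(\PP_\theta^T,\PP_{\theta'}^T)=\sum_k\E_\theta n_k(T)\,\KL(v_k,v_k').
\end{equation}
Pinsker's inequality states that $|P(A)-P'(A)|\le\sqrt{\KL(P,P')/2}$. With \eqref{eq:chain}, it shows that $\Regret(T,\cdot)$ is continuous. Data processing gives $\KL(P,P')\ge P(A)\log(1/P'(A))-\log2$. Hence, whenever $P(A)>0$,
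\begin{equation}\label{eq:event}
P'(A)\ge\exp\Big(-\frac{\KL(P,P')+\log2}{P(A)}\Big).
\end{equation}

\paragraph{Hoeffding's maximal inequality.}
If $X_1,X_2,\dots$ are independent with values in $[0,1]$, then for $x>0$,
\[
\PP\Big(\max_{n\le N}\Big|\sum_{i\le n}(X_i-\E X_i)\Big|\ge x\Big)\le2e^{-2x^2/N}.
\]

\paragraph{Frostman's lemma and the mass distribution principle.}
Let $s>0$. A compact set $E\subset\mathbb R^n$ has $\mathcal H^s(E)>0$ if and only if it carries a probability measure that, for some constant $C$, gives mass at most $Cr^s$ to every ball of radius $r$ \citep[Theorem~8.8]{Mat95}.

\end{document}
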